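# A Constant-Factor Approximation Algorithm for Correlation Clustering with Vertex-Dependent Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower bounded correlation clustering problem, the vertices of a complete graph with labels $+$ and $-$ must be divided into clusters of size at least $L$ with as few disagreements as possible. Ji, Dong, Du and Xu obtained constant ratios when positive edges dominate at every vertex. We study the more general problem in which every vertex has its own lower bound on the size of its cluster, and the number of clusters may also be capped. We give a deterministic polynomial time algorithm with a constant ratio on all unweighted complete graphs. The algorithm violates no constraint. Its ratio, which we have not optimized, is below $40000$ whatever the number and the values of the bounds. We also give a $195$-approximation when every cluster must instead have rank at least $L$ in a given matroid. In contrast, a lower bound on the total vertex weight of each cluster makes the problem NP-hard to approximate within $n^{1-\varepsilon}$.

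**Keywords:** Correlation clustering · Non-uniform lower bounds · Approximation algorithm · Dynamic programming

## 1 Introduction

Correlation clustering groups objects using only pairwise judgements of similarity. In the model of Bansal et al. [3], each edge of a complete graph is labelled $+$ or $-$. A clustering disagrees with a positive edge if it separates the endpoints, and with a negative edge if it joins them. We seek a clustering with the fewest disagreements.

Bansal et al. [3] gave the first constant ratio. Charikar et al. [7] proved APX-hardness and obtained the ratio $4$, and Chawla et al. [8] obtained $2.06$ deterministically. Cao et al. [5] reached $1.485+\varepsilon$ with the cluster LP, and a recent preprint of Azizeddin and Kipouridis [2] goes slightly below $4/3$.

Applications often restrict the clusters. Puleo and Milenkovic [15] studied upper bounds on cluster sizes, and Ji et al. [13] studied non-uniform upper bounds. Derakhshan et al. [9] gave a constant ratio when at most $k$ clusters are allowed.

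Lower bounds are harder to enforce than upper bounds, because a cluster that is too small must obtain vertices from other clusters. For facility location, constant ratios were first found for a common lower bound [1,16], and non-uniform bounds required the later work of Li [14]. For correlation clustering, Ji, Dong, Du and Xu [12] introduced the problem with a common lower bound $L$. They obtained the ratio $20$ on graphs where the positive edges sufficiently outnumber the negative edges at every vertex, and asked for a constant ratio on all complete graphs.

We remove both the assumption on the graph and the assumption that the bounds are equal. Each vertex $v$ has a *demand* $\ell_v$ and must lie in a cluster with at least $\ell_v$ vertices. This is the natural constraint when, for example, individuals choose their own levels of anonymity. To our knowledge, no constant ratio was known for this problem.

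Unequal demands create a new difficulty, because vertices are no longer interchangeable. A cluster can only borrow vertices whose demands it meets, and the lender may then have to borrow in turn. One missing vertex can thus force a long chain of moves. Enlarging a cluster can shorten such chains, but it uses up vertices that are needed elsewhere. Cluster sizes therefore cannot be rounded, and they must be chosen together with the chains.

This paper has three contributions, of which the first is the main one.

1. We give a deterministic polynomial time algorithm with ratio below $40000$ for arbitrary demands and at most $k$ clusters, on every unweighted complete graph (Theorem 1). The special case $\ell_v=L$, $k=|V|$ is the problem of [12].
2. We give a $195$-approximation on the same graphs when the requirement is instead a common lower bound on the matroid rank of the clusters (Theorem 2).
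3. We show that a common lower bound on the total vertex weight of the clusters is NP-hard to handle within a factor $|V|^{1-\varepsilon}$ (Theorem 3).

Both algorithms first cluster without constraints and then look for a nearby feasible clustering. This reduction was used for other constraints in [6,9], and our work lies in the second step. For unequal demands, we relax that step to a problem of covering a function by intervals, where the function and some of the intervals depend on the unknown cluster sizes. We solve the relaxation by dynamic programming. To keep the table polynomial, we smooth budgets along a binary tree, an idea taken from the work of Batra et al. [4] on weighted flow time.

Section 2 defines the problem and gives the common tools. Section 3 treats vertex-dependent lower bounds, and Section 4 treats ranks and weights. Section 5 lists open questions.

## 2 Correlation Clustering with Vertex-Dependent Lower Bounds

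Let $G=(V,E)$ be a complete graph with positive edges $E^+$ and negative edges $E^-$. Write $n=|V|$ and $[q]=\{1,\dots,q\}$. All intervals are sets of integers. For a clustering $\mathcal Q$, let $\mathcal Q(v)$ be the cluster containing $v$, and let $\operatorname{cost}(\mathcal Q)$ be the number of disagreements.

**Definition 1 (Vertex-dependent lower bounds).** *We are given $G$, demands $\ell_v\in[n]$ and an integer $k\in[n]$. A clustering $\mathcal Q$ is feasible if it has at most $k$ clusters and $|\mathcal Q(v)|\ge\ell_v$ for all $v$. The goal is to find a feasible clustering of minimum cost.*

The clustering $\{V\}$ is always feasible. For $k=n$, the relaxation used in [12] becomes

$$
\begin{aligned}
\min\quad&\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv})\\
\text{s.t.}\quad&\sum_{u\in V}(1-x_{uv})\ge \ell_v\qquad\forall v\in V,\\
&x\text{ is a pseudometric with values in }[0,1]\subset\mathbb R.
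\end{aligned}\tag{1}
$$

This relaxation is too weak even for equal demands. To see this, we use the following observation.

**Observation.** *Suppose that $q$ disjoint sets have at least $R$ vertices each and that all edges between them are negative. Then a clustering with fewer than $q$ clusters costs at least $R^2$.*

Indeed, choose a uniformly random vertex from each set. Two chosen vertices always share a cluster, while any fixed pair is chosen with probability at most $1/R^2$.

Now take three positive cliques of sizes $L,L,L-1$, with negative edges between them and all demands equal to $L$. Every feasible clustering has at most two clusters, so it costs at least $(L-1)^2$. Setting $x=0$ inside the cliques and $x=1-1/L$ between them gives a solution of (1) of value at most $3L$. Thus the integrality gap is $\Omega(n)$.

We work instead with the distance

$$
\operatorname{dist}(\mathcal P,\mathcal Q)=\frac12\sum_{v\in V}|\mathcal P(v)\triangle\mathcal Q(v)|,
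$$

which counts the pairs joined by exactly one of the two clusterings.

**Definition 2 (Repair problem).** *Given a clustering $\mathcal P$, find a feasible clustering $\mathcal Q$ that minimizes $\operatorname{dist}(\mathcal P,\mathcal Q)$.*

**Lemma 1.** *For any notion of feasibility, a $\gamma$-approximation for the repair problem gives a $(2.06+3.06\gamma)$-approximation for minimizing the cost over feasible clusterings.*

*Proof.* Compute $\mathcal P$ with the deterministic $2.06$-approximation for the unconstrained problem [8], and repair it to obtain $\mathcal Q$. If $\mathcal O$ is an optimal feasible clustering, then $\operatorname{cost}(\mathcal P)\le2.06\operatorname{cost}(\mathcal O)$, and

$$
\operatorname{cost}(\mathcal Q)\le\operatorname{cost}(\mathcal P)+\gamma\operatorname{dist}(\mathcal P,\mathcal O)\le\operatorname{cost}(\mathcal P)+\gamma\bigl(\operatorname{cost}(\mathcal P)+\operatorname{cost}(\mathcal O)\bigr).\qquad\square
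$$

From now on $\mathcal P$ is fixed. We describe a repair by its cluster sizes and by the vertices that stay in place.

**Definition 3 (Partial clustering).** *A slot is a pair $(\theta,S)$, where the size $\theta$ is a positive integer and $S$ is a set of at most $\theta$ vertices, each of demand at most $\theta$. A partial clustering is a family of at most $k$ slots whose sizes sum to $n$. Each nonempty $S$ must lie in one cluster of $\mathcal P$, and different slots must use different clusters.*

A slot has $\theta-|S|$ *holes*. The vertices in no slot are *free*, and $X$ denotes the set of free vertices. The *charge* $\Gamma$ and the *deficit* $H$ of a partial clustering are

$$
\Gamma=\sum_{v\in X}|\mathcal P(v)|+\sum_{(\theta,S)}\theta(\theta-|S|),
$$

$$
H(x)=\sum_{(\theta,S):\,\theta\le x}(\theta-|S|)-|\{v\in X:\ell_v\le x\}|.
$$

**Lemma 2.** *If $H(x)\le0$ whenever $x$ is the size of a slot, then we can find in polynomial time a feasible clustering $\mathcal Q$ with $\operatorname{dist}(\mathcal P,\mathcal Q)\le\Gamma$.*

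*Proof.* There are exactly $|X|$ holes. Sort them by slot size, sort the free vertices by demand, and put the $i$-th vertex in the $i$-th hole. If that hole lies in a slot of size $x$, then $H(x)\le0$ shows that at least $i$ free vertices have demand at most $x$. Hence the resulting clustering $\mathcal Q$ is feasible.

Two vertices outside $X$ are joined by $\mathcal Q$ exactly when they are joined by $\mathcal P$. Therefore

$$
\operatorname{dist}(\mathcal P,\mathcal Q)\le\sum_{v\in X}\bigl(|\mathcal P(v)|+|\mathcal Q(v)|\bigr)=\Gamma.\qquad\square
$$

Conversely, let $\mathcal O$ be a feasible clustering. Call $C\in\mathcal O$ and $K\in\mathcal P$ *matched* if $|C\cap K|>\frac12\max\{|C|,|K|\}$. Each cluster is matched at most once. Give $C$ the slot $(|C|,C\cap K)$ if it is matched to $K$, and the slot $(|C|,\emptyset)$ if it is unmatched. We call this the partial clustering *induced* by $\mathcal O$.

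**Lemma 3.** *The partial clustering induced by $\mathcal O$ satisfies $H(x)\le0$ for all $x$, and $\Gamma\le6\operatorname{dist}(\mathcal P,\mathcal O)$.*

*Proof.* In $\mathcal O$, the holes of the slots of size at most $x$ are filled by distinct free vertices of demand at most $x$. So $H(x)\le0$.

For a free vertex $v$, let $a\ge b$ be the two sizes $|\mathcal P(v)|$ and $|\mathcal O(v)|$, and let $\delta=|\mathcal P(v)\triangle\mathcal O(v)|$. The two clusters share at most $a/2$ vertices, so $\delta\ge b$. Also $\delta\ge a-b$. Hence $a+b\le3\delta$. Summing over the free vertices gives the bound on $\Gamma$. $\square$

## 3 An Algorithm for Vertex-Dependent Lower Bounds

This section presents Algorithm 1 for the repair problem. Subsection 3.1 rewrites the deficit so that it can be followed in a single sweep. Subsection 3.2 defines a relaxation, whose solutions we call certificates. Subsections 3.3 and 3.4 solve and round the relaxation.

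**Algorithm 1**

**Input:** A clustering $\mathcal P$, demands $\ell_v$ and an integer $k$.
**Output:** A feasible clustering.

1. Construct the items and arcs of Subsect. 3.1.
2. Compute a certificate of minimum value (Lemma 7).
3. Convert it into a partial clustering (Lemma 8).
4. Fill the holes (Lemma 2) and return the result.

### 3.1 Plans, Windows and Arcs

Every cluster $K\in\mathcal P$ is an *item*. Let $s=|K|$. The *position* $p$ of the item is the least integer with $s/2\le p<2s$ such that at least $s/2$ vertices of $K$ have demand at most $p$. If there is no such integer, let $p=2s$. The *allowed sizes* of the item are $0$ and the integers in $[p,2s)$. Size $0$ means that the cluster is dissolved.

To permit new clusters, we add $n$ empty items of position $p$ for each $p\in[n]$. Their allowed sizes are $0$ and $p$.

Number the items $K_1,\dots,K_J$ so that $p_1\le\dots\le p_J$. Put $s_j=|K_j|$ and $g_j(x)=|\{v\in K_j:\ell_v\le x\}|$. The following facts hold for every allowed size $\theta_j$.

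- **(F1)** We have $s_j\le2p_j$ and $\theta_j<4p_j$. If $K_j\ne\emptyset$, then $p_j\le2s_j$.
- **(F2)** Either $\theta_j=0$ or $\theta_j\ge p_j$.
- **(F3)** If $\theta_j>p_j$, then $\theta_j<2s_j$ and $g_j(p_j)\ge s_j/2$.

A *plan* is a sequence of allowed sizes $\theta_1,\dots,\theta_J$ that sum to $n$, at most $k$ of which are positive. A partial clustering *follows* the plan if its slots are $(\theta_j,S_j)$ for $\theta_j>0$, with $S_j\subseteq K_j$. We put $S_j=\emptyset$ when $\theta_j=0$, and write $X_j=K_j\setminus S_j$.

At most $\kappa_j=\min\{\theta_j,g_j(\theta_j)\}$ vertices can lie in $S_j$. Hence every partial clustering that follows the plan has charge at least

$$
\beta=\sum_j\bigl[s_j(s_j-\kappa_j)+\theta_j(\theta_j-\kappa_j)\bigr].
$$

The deficit at $x$ depends on the set $\{j:\theta_j\le x\}$, which has exponentially many possible values. We replace this set by a prefix of the items. Define

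$$
r_j=\max\{p_j,\theta_1,\dots,\theta_j\},\qquad F(x)=\sum_{j:\,r_j\le x}\bigl(\theta_j-g_j(x)\bigr).
$$

The sequence $r_j$ is nondecreasing, and $r_j<4p_j$ by (F1). The *window* of item $j$ is $W_j=[p_j,r_j)$. The *arc* of a vertex $v\in K_j$ is $A_v=[\ell_v,p_j)$. Either may be empty. Windows depend on the plan, but arcs do not.

For a partial clustering that follows the plan, we have $H=\sum_jH_j$, where

$$
H_j(x)=\mathbf 1[\theta_j\le x]\,(\theta_j-|S_j|)-|\{v\in X_j:\ell_v\le x\}|.
$$

**Lemma 4.** *If $x\ge\theta_j$, then $H_j(x)=\theta_j-g_j(x)$. Moreover, for every $x\ge1$,*

$$
H(x)=F(x)-|\{v\in X:x\in A_v\}|+\sum_{j:\,x\in W_j}H_j(x).\tag{2}
$$

*Proof.* If $x\ge\theta_j$, every vertex of $S_j$ has demand at most $x$. This gives the first claim. In particular, the items with $r_j\le x$ contribute $F(x)$ to $H(x)$.

If $x<p_j$, the first term of $H_j(x)$ vanishes by (F2), so $H_j(x)=-|\{v\in X_j:x\in A_v\}|$. Only these items have arcs that contain $x$. The remaining items are those with $x\in W_j$. $\square$

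The last sum in (2) is the error caused by passing to a prefix. We will be able to correct it because every nonempty window lies in an interval $[p_i,\theta_i)$, and by (F3) the item $i$ has many vertices that it can lend across this whole interval.

### 3.2 Certificates

We now describe compactly how windows and arcs cover the function $F$.

**Blocks.** Partition the union of the windows into *blocks*, from left to right. Each block starts at the least point of the union that is not yet covered. It is the longest interval with that start that lies in a single window. Write $a_I$ for the start of block $I$.

Consider a nonempty window $W_j$ and the block containing $p_j$. If this block does not cover $W_j$, then the next block starts inside $W_j$ and covers the rest of it. Thus $W_j$ meets at most two blocks, and

$$
\sum_{I:\,I\cap W_j\neq\emptyset}a_I\le p_j+r_j\le5p_j.\tag{3}
$$

**Anchors.** Let $N=2^h$ be the least power of two greater than $2n$. All arcs and windows lie in $[N-1]$. Arrange $[N-1]$ as a complete binary search tree. If $m$ is an odd multiple of $2^\nu$, the subtree of $m$ is the interval $(m-2^\nu,m+2^\nu)$.

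A nonempty arc contains a unique node that is closest to the root. We call this node its *anchor*. The arc lies in the subtree of its anchor. Hence, if the arc of $v\in K_j$ has anchor $m$, then

$$
m<p_j\le2m.\tag{4}
$$

Let $c_m(x)$ be the number of vertices whose arcs have anchor $m$ and contain $x$.

**Budgets.** A *smooth labelling* gives each node $m$ a label $b_m\in\{-1,0,\dots,h\}$, so that the labels of a parent and a child differ by at most one. The *budget* of $m$ is $t_m=\lfloor4^{b_m}/m\rfloor$.

**Lemma 5.** *For any integers $0\le u_m\le n$, there is a smooth labelling with $t_m\ge u_m$ for all $m$ and $\sum_m mt_m\le10\sum_m mu_m$.*

*Proof.* For $u_m>0$ put $e_m=\lceil\log_4(mu_m)\rceil$, which lies between $0$ and $h$. Let $d$ denote distance in the tree. Define $b_m$ to be the maximum of $-1$ and of the numbers $e_{m'}-d(m,m')$ with $u_{m'}>0$. This labelling is smooth, and $t_m\ge u_m$.

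If $b_m=-1$, then $t_m=0$. Otherwise,

$$
mt_m\le4^{b_m}\le\sum_{m':\,u_{m'}>0}4^{e_{m'}-d(m,m')}.
$$

At most $3\cdot2^{i-1}$ nodes are at distance $i\ge1$ from a given node. So $\sum_m4^{-d(m,m')}\le5/2$ for each $m'$. Since $4^{e_{m'}}\le4m'u_{m'}$, the lemma follows. $\square$

**Definition 4 (Certificate).** *A certificate consists of a plan, a smooth labelling and an integer $0\le y_I\le n$ for each block $I$ of the plan, such that*

$$
F(x)\le\sum_m\min\{t_m,c_m(x)\}+y(x)\qquad\forall x\in[N-1].\tag{5}
$$

*Here $y(x)=y_I$ if $x\in I$, and $y(x)=0$ if $x$ lies in no block. The value of the certificate is $6\beta+T+6Y$, where $T=\sum_m mt_m$ and $Y=\sum_Ia_Iy_I$.*

**Lemma 6.** *For every feasible clustering $\mathcal O$, there is a certificate of value at most $516\operatorname{dist}(\mathcal P,\mathcal O)$.*

*Proof.* Consider the partial clustering induced by $\mathcal O$, with charge $\Gamma$. We first check that it follows a plan. If $C$ is matched to $K_j$, then $s_j/2<|C|<2s_j$ and $g_j(|C|)\ge|C\cap K_j|>s_j/2$. Hence $|C|$ is an allowed size of item $j$. Assign each unmatched cluster $C$ to its own empty item of position $|C|$, and give all remaining items size $0$. For this plan,

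$$
\beta\le\Gamma\qquad\text{and}\qquad\sum_jp_j|X_j|\le2\sum_js_j|X_j|\le2\Gamma.
$$

Let $u_m$ be the number of free vertices whose arcs have anchor $m$. By (4), $\sum_m mu_m\le2\Gamma$. Lemma 5 gives a smooth labelling with $t_m\ge u_m$ and $T\le20\Gamma$.

Let $y_I$ be the sum of $|X_j|$ over the windows $W_j$ that meet $I$. Then $y_I\le n$, and (3) gives $Y\le10\Gamma$.

We have $H(x)\le0$ by Lemma 3, and $H_j(x)\ge-|X_j|$ by definition. So (2) yields

$$
F(x)\le|\{v\in X:x\in A_v\}|+y(x)\le\sum_m\min\{u_m,c_m(x)\}+y(x).
$$

This proves (5). The value is at most $86\Gamma$, and $\Gamma\le6\operatorname{dist}(\mathcal P,\mathcal O)$ by Lemma 3. $\square$

### 3.3 Finding an Optimal Certificate

**Lemma 7.** *A certificate of minimum value can be computed in polynomial time.*

*Proof.* We build the certificate in stages $j=1,\dots,J+1$. Put $r_0=1$ and $p_{J+1}=r_{J+1}=N$. A stage $j\le J$ begins by choosing $\theta_j$, which determines $r_j=\max\{r_{j-1},p_j,\theta_j\}$. Every stage $j$ then scans the points $x\in[r_{j-1},r_j)$ in increasing order. In this way each point of $[N-1]$ is scanned once. We show that little information is needed to check (5) at the current point $x$.

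*The function $F$.* The items with $r_i\le x$ are exactly those with $i<j$. Hence $F(x)=\sigma-\sum_{i<j}g_i(x)$, where $\sigma=\sum_{i<j}\theta_i$. The sum of the $g_i(x)$ does not depend on our choices, so it suffices to remember $\sigma$.

*The blocks.* The items with $r_i>x$ are those with $i\ge j$, and item $j$ has the least position among them. So an interval $[a,x]$ lies in a window if and only if $p_j\le a$. This also holds for $j=J+1$, when no window contains $x$. The blocks can therefore be traced by the following rule.

- If $x-1$ lies in a block with start $a\ge p_j$, then $x$ belongs to the same block.
- Otherwise, if $p_j\le x$, a new block $I$ starts at $x$, and we choose $y_I$.
- Otherwise, $x$ lies in no block.

It suffices to remember the pair $(a_I,y_I)$ of the current block, if there is one.

*The budgets.* We have $c_m(x)=0$ unless $m$ lies on the path from the root to $x$. We remember the labels on this path. Subtrees are intervals, so each node stays on the path for one contiguous part of the scan. When nodes enter the path, we choose their labels from the top down, each within one of the label of its parent. A path has at most $(h+2)3^{h-1}=O(n^2)$ smooth labellings.

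A state thus consists of $j,\theta_j,r_j,x,\sigma$, the number of positive sizes chosen so far, the pair $(a_I,y_I)$ and the labels on the current path. We discard states in which the sizes sum to more than $n$ or more than $k$ of them are positive. There are polynomially many states, and the transitions form an acyclic graph.

A transition that scans $x$ is permitted only if (5) holds at $x$. Each term of $6\beta+T+6Y$ is paid when the corresponding size, label or number $y_I$ is chosen. A final state is accepted if $\sigma=n$. The paths from the initial state to an accepted state correspond exactly to the certificates, and their lengths are the values. A shortest path gives the result. $\square$

### 3.4 Rounding a Certificate

To *release* a vertex $v$ from a slot $(\theta,S)$ is to remove it from $S$. This lowers $H$ by one on $[\ell_v,\theta)$, leaves $H$ unchanged elsewhere, and raises the charge by $|\mathcal P(v)|+\theta$. Releasing a free vertex does nothing.

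**Lemma 8.** *Given a certificate, we can construct in polynomial time a partial clustering with $H(x)\le0$ at every slot size $x$, whose charge is at most $25$ times the value of the certificate.*

*Proof.* Start with the partial clustering that follows the plan and keeps in $S_j$ the $\kappa_j$ vertices of $K_j$ of smallest demand. Its charge is $\beta$. Put $\eta_j=\theta_j-\kappa_j$. We proceed in four steps.

*Step 1: Releasing arcs.* For each node $m$, consider the vertices whose arcs have anchor $m$. Release the $t_m$ whose arcs reach furthest left and the $t_m$ whose arcs reach furthest right, or all of them if there are fewer than $t_m$. All these arcs contain $m$. So, for every $x$, at least $\min\{t_m,c_m(x)\}$ of the chosen arcs contain $x$.

By (F1) and (4), each release costs at most $s_j+\theta_j\le6p_j\le12m$. The charge therefore grows by at most $24T$. By (2) and (5), we now have

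$$
H(x)\le y(x)+\sum_{j:\,x\in W_j}H_j(x)\qquad\forall x\in[N-1],\tag{6}
$$

and (6) remains true after further releases.

*Step 2: Assigning loads.* Call an item $i$ a *donor* if $\theta_i>p_i$, and put $D_i=[p_i,\theta_i)$. If $W_j$ is nonempty, then $r_j=\theta_i$ for some $i\le j$. This item $i$ is a donor, and $W_j\subseteq D_i$. Consequently every block also lies in some $D_i$.

For each nonempty window $W_j$, give a load of $\eta_j$ to one donor $i$ with $W_j\subseteq D_i$. For each block $I$, give a load of $y_I$ to one donor $i$ with $I\subseteq D_i$. Let $z_i$ be the total load of donor $i$.

By (F1), the donor of $W_j$ has $\theta_i<4p_j$, and the donor of $I$ has $\theta_i<4a_I$. Also $p_j\eta_j\le\theta_j\eta_j$ by (F2), since $\eta_j=0$ when $\theta_j=0$. Hence

$$
\sum_i\theta_iz_i\le4\beta+4Y.\tag{7}
$$

Let $f_j$ be the current number of free vertices of $K_j$ with demand at most $p_j$, and let $x\in W_j$. If $x\ge\theta_j$, Lemma 4 gives $H_j(x)=\theta_j-g_j(x)\le\eta_j$. If $x<\theta_j$, then $j$ is a donor with $x\in D_j$, and $H_j(x)\le-f_j\le\eta_j-f_j$. Since $D_i\subseteq W_i$ for every donor $i$, inequality (6) implies

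$$
H(x)\le\sum_{i:\,x\in D_i}(z_i-f_i).\tag{8}
$$

This too remains true after further releases.

*Step 3: Light donors.* Call a donor *light* if $z_i\le s_i/2$, and *heavy* otherwise. For each light donor, release at most $z_i$ vertices so that $f_i\ge z_i$. This is possible by (F3), and it costs at most $(s_i+\theta_i)z_i\le3\theta_iz_i$. Now (8) gives

$$
H(x)\le\sum_{i\text{ heavy}:\,x\in D_i}z_i\qquad\forall x\in[N-1].\tag{9}
$$

*Step 4: Heavy donors.* A heavy donor may not have enough vertices to lend, but its load is large enough to pay for rebuilding whole slots. Process the heavy donors in nondecreasing order of $\theta_i$, as follows.

List the current slots with sizes in $D_i$ in nondecreasing order of size. Select the shortest prefix of total size at least $z_i$, or the whole list if there is no such prefix. Select the slot of $i$ as well. This slot still exists, because each earlier donor selected only its own slot and slots of size less than $\theta_i$.

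Let $M$ be the total size of the selected slots. Since $\theta_i<2s_i<4z_i$, we have

$$
\theta_i\le M<z_i+2\theta_i<9z_i.
$$

Release all vertices in the selected slots. Then replace these slots by $\lfloor M/\theta_i\rfloor$ empty slots with sizes in $[\theta_i,2\theta_i)$ and total size $M$. Every old slot has size at most $\theta_i$ and every new slot has size at least $\theta_i$. Hence the number of slots does not increase, and $H$ does not increase at any point.

A vertex $v$ released here lay in an original slot $j$ with $\theta_j\le\theta_i$, so $|\mathcal P(v)|=s_j\le2\theta_i$. There are at most $M$ such vertices. The new slots have $M$ holes, each charged less than $2\theta_i$. So the charge grows by at most $4\theta_iM\le36\theta_iz_i$.

It remains to check the deficit. Consider a slot that is present at the end, and let $x$ be its size. Let $i$ be a heavy donor with $x\in D_i$. Neither $i$ nor any later donor creates a slot of size less than $\theta_i$. So this slot was in the list of $i$ and was not selected. The selected prefix therefore had total size at least $z_i$ and consisted of slots of size at most $x$. Replacing these emptied slots lowered $H(x)$ by at least $z_i$. This holds for every term of (9), so $H(x)\le0$ at the end.

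By (7), the final charge is at most

$$
\beta+24T+36(4\beta+4Y)\le25(6\beta+T+6Y).\qquad\square
$$

Lemmas 2, 6, 7 and 8 give the ratio $25\cdot516=12900$ for the repair problem. Together with Lemma 1, this proves our main result.

**Theorem 1.** *Algorithm 1 is a deterministic polynomial time $12900$-approximation algorithm for the repair problem. Consequently, correlation clustering on unweighted complete graphs, with arbitrary vertex-dependent lower bounds and at most $k$ clusters, has a deterministic polynomial time approximation algorithm with ratio below $40000$.*

## 4 Lower Bounds on Ranks and Weights

We now return to a common bound $L$, but change how a cluster is measured.

### 4.1 Matroid Rank

Let $\mathcal M$ be a matroid on $V$, given by an independence oracle, and let $1\le L\le\operatorname{rank}(V)$. In this subsection a clustering is feasible if it has at most $k$ clusters and each has rank at least $L$. For example, we may require $L$ distinct values of an attribute in every cluster. After truncating $\mathcal M$ to rank $L$, the requirement is that every cluster is spanning.

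As in the algorithm of [9] for disjoint cliques, we build the clusters around the largest clusters of $\mathcal P$. Renumber the clusters of $\mathcal P$ as $K_1,\dots,K_n$, padded with empty sets, so that their sizes satisfy $s_1\ge\dots\ge s_n$. For an ordered partition $(C_1,\dots,C_q)$ of $V$, define

$$
\psi_j(C)=s_j|K_j\triangle C|+(|C|-s_j)^2,\qquad\Phi=\sum_{j\le q}\psi_j(C_j)+\sum_{j>q}s_j^2.
$$

**Algorithm 2**

**Input:** A clustering $\mathcal P$, a matroid $\mathcal M$ and an integer $k$.
**Output:** A partition into at most $k$ spanning sets.

1. For each $q\in[k]$, find an ordered partition into $q$ spanning sets that minimizes $\Phi$, if one exists.
2. Return the partition with the least $\Phi$.

**Lemma 9.** *Algorithm 2 can be implemented in polynomial time.*

*Proof.* A common base of two matroids of minimum weight, if one exists, can be found in polynomial time [10]. Fix $q$. The ground set consists of $V\times[q]$ and of $n$ dummy elements for each $j\in[q]$.

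The first matroid is a direct sum over $j$. The $j$-th summand lives on $V\times\{j\}$ and the dummies of $j$. Its bases are the $n$-element sets whose vertices span $\mathcal M$. This is the elongation to rank $n$ of $\mathcal M$ with the dummies added as loops. The bases of the second matroid contain one copy of each vertex and exactly $(q-1)n$ dummies.

A common base describes a partition into spanning sets $C_j$, together with $n-|C_j|$ dummies for each $j$. Give $(v,j)$ weight $-s_j$ if $v\in K_j$, and weight $s_j$ otherwise. Give the $i$-th dummy of $j$ weight $(n-i-s_j)^2-(n-i+1-s_j)^2$. These weights increase with $i$, so the cheapest choice is the first $n-|C_j|$ dummies. With that choice, the total weight differs from $\Phi$ by a constant. $\square$

**Lemma 10.** *The output $\mathcal Q$ of Algorithm 2 satisfies $\operatorname{dist}(\mathcal P,\mathcal Q)\le63\operatorname{dist}(\mathcal P,\mathcal O)$ for every feasible $\mathcal O$.*

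*Proof.* For a set $C$ assigned to an index $j$, write $a=|K_j\setminus C|$, $b=|C\setminus K_j|$ and $\delta=b-a=|C|-s_j$. Since $\delta a\le(\delta^2+a^2)/2$ and $a\le s_j$,

$$
s_ja+|C|b=s_j(a+b)+\delta^2+\delta a\le\tfrac32\psi_j(C).
$$

Regard the vertices outside $\bigcup_{j\le q}(K_j\cap C_j)$ as free. The count in the proof of Lemma 2 then gives $\operatorname{dist}(\mathcal P,\mathcal Q)\le\frac32\Phi$.

Now let $\mathcal O$ have $q$ clusters. Let $\Gamma$ be the charge of its induced partial clustering, with all demands taken to be $1$. By Lemma 3, it suffices to order the clusters of $\mathcal O$ so that $\Phi\le7\Gamma$.

If $C$ is matched to $K_j$ with $j\le q$, assign it to $j$. This pair contributes $s_ja+|C|b$ to $\Gamma$. Since $s_j\le2|C|$ and $\delta^2\le s_ja+|C|b$, the term $\psi_j(C)$ is at most three times that contribution.

Assign the other clusters bijectively to the unused indices $j\le q$. Each such $K_j$ is unmatched and contributes $s_j^2$ to $\Gamma$, while $\psi_j(C)\le2s_j^2+|C|^2$. There are two cases.

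- If $C$ is unmatched, it contributes $|C|^2$ to $\Gamma$.
- If $C$ is matched to $K_i$ with $i>q$, then $|C|\le2s_i\le2s_j$. Hence $\psi_j(C)+s_i^2\le7s_j^2$.

Finally, each unmatched $K_i$ with $i>q$ contributes $s_i^2$ to both $\Phi$ and $\Gamma$. Thus $\Phi\le7\Gamma$. $\square$

Lemmas 1, 9 and 10 give the next theorem.

**Theorem 2.** *Correlation clustering on unweighted complete graphs, with at most $k$ clusters each of rank at least $L$ in a given matroid, has a deterministic polynomial time $195$-approximation algorithm.*

### 4.2 Vertex Weights

The rank in Theorem 2 cannot be replaced by an additive function.

**Theorem 3.** *Suppose that vertices have nonnegative integer weights and every cluster must have total weight at least $L$. For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the minimum cost within $n^{1-\varepsilon}$, even when $\{V\}$ is feasible.*

*Proof.* Given $3q$ positive integers with sum $qL$, each strictly between $L/4$ and $L/2$, it is NP-complete to decide whether they can be divided into $q$ triples of sum $L$ [11]. Create one vertex for each integer, with that integer as its weight. Add $q$ positive cliques, each with $R$ vertices of weight zero. All other edges are negative.

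If the triples exist, add one triple to each clique. The cost is $3qR+3q\le6qR$. If they do not exist, every feasible clustering has fewer than $q$ clusters, and it costs at least $R^2$ by the observation in Sect. 2.

Take $R$ polynomial in $q$ with $R^\varepsilon>24q^2$. Since $n\le4qR$, the gap $R/(6q)$ exceeds $n^{1-\varepsilon}$. $\square$

## 5 Discussions

We have shown that correlation clustering on complete graphs keeps a constant ratio when every vertex sets its own lower bound on cluster size. The same is true for a common lower bound on matroid rank, but not for one on weight unless P = NP. Two questions remain open.

- The constant in Theorem 1 is large, and the running time is a polynomial of high degree. Does the repair problem with vertex-dependent lower bounds have a polynomial time approximation scheme? By the argument of Lemma 1, this would give a small ratio for the clustering problem.
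- Is there a constant ratio when every vertex specifies both a lower and an upper bound, assuming that a feasible clustering exists? Lemma 2 and Step 4 of Lemma 8 both rely on the fact that a vertex accepts any larger cluster, so they do not extend to this case.
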